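# A Nearly Minimax Error Analysis of Flow Matching, Uniform in the Lipschitz Constant of the Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Flow Matching (FM) trained by penalized least squares over constrained ReLU networks and sampled with the deterministic Euler scheme. Suppose that the target has a bounded eighth moment and a density on a box, possibly $\mathbb R^d$, with an $\alpha$-Lipschitz score. For fixed $d$, and up to logarithms, we bound the Wasserstein-2 error from $n$ observations by $n^{-1/4}$ if $d\le4$, by $\min\{\alpha^{(d-4)/8}n^{-1/4},n^{-1/d}\}$ if $4<d<8$, and by $\min\{\alpha^{(d-2)/(d+4)}n^{-3/(d+4)},n^{-1/d}\}$ if $d\ge8$. The constants do not depend on $\alpha$, and the density need not be bounded below. These bounds are minimax optimal up to logarithms, jointly in $n$ and $\alpha$. Optimality holds on $\mathbb R^d$ for all $\alpha$ above a constant, and on the unit cube when $d\ge8$ or $\alpha\ge C\log n$. On $\mathbb R^d$ we also find the rate for every moment order $q>2$. The estimator takes $\alpha$ as an input and uses one network per time step. The network sizes and the numbers of steps and noise draws are polynomial in $n$.

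## 1. Introduction

FM fits the velocity field of an ordinary differential equation (ODE) by regression. It then generates data by integrating the fitted field from Gaussian noise (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023).

Zhou & Liu (2025) analyzed this procedure from the training sample to the Euler output. For targets on $[0,1]^d$ they obtain consistency in the Wasserstein-2 distance $W_2$. When the score is $\alpha$-Lipschitz, their main theorem gives the rate $n^{-1/(3(d+5))}$, with a factor exponential in $\alpha^2$. Optimal exponents have since been found at two extremes. For a fixed class of twice differentiable densities bounded below on the cube, the rate is $n^{-3/(d+4)}$ when $d\ge3$ (Gao & Jiao, 2026). For arbitrary targets on the cube, it is $n^{-1/d}$ when $d\ge5$ (Anand et al., 2026).

These results do not determine what a Lipschitz score alone guarantees. A target with such a score can have many modes, separated by regions of exponentially small density. Its flow expands strongly between the modes, and Grönwall bounds lose their force. We show that the error of FM is nevertheless polynomial in $\alpha$, and we identify the exponents. Our contributions are the following.

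- We prove an end-to-end bound that is uniform in $\alpha\in[1,\infty]$. It requires neither bounded support nor a density lower bound.
- We prove lower bounds that match it up to logarithms, in the ranges stated in Theorem 1.7. They show a transition at $d=8$. Above this dimension, the main cost is learning the shape of each mode. Below it, the main cost is learning the masses of the modes.
- We show that the deterministic Euler sampler follows the flow of the empirical measure with polynomial, rather than exponential, amplification of the regression error.

### 1.1. Assumptions

**Assumption 1.1** (Moments). The target $\pi_1$ satisfies $\int\|x\|^q\,\pi_1(\mathrm dx)\le d^{q/2}$ for some $q\in(2,\infty)$.

**Assumption 1.2** (Lipschitz score). There is a box $\Omega$, meaning a product of open and possibly unbounded intervals, such that $\pi_1(\mathrm dx)=e^{-V(x)}\mathbf 1_\Omega(x)\,\mathrm dx$. Here $V\in C^2(\Omega)$ and $-\alpha I\preceq\nabla^2V\preceq\alpha I$, with $\alpha\ge1$. By convention, $\alpha=\infty$ imposes no condition on $\pi_1$.

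*Remark* 1.3. Every law on $[0,1]^d$ satisfies Assumption 1.1 for all $q$. Thus $\Omega=(0,1)^d$ is the setting of Theorem 1.7 of Zhou & Liu (2025), and $\alpha=\infty$ covers the setting of their Theorem 1.6. Assumption 1.2 bounds neither $V$ nor $\nabla V$. Gao & Jiao (2026) observe that the two-sided Lipschitz bound in Lemma 1.4 of Zhou & Liu fails at the boundary of the cube. We do not use that lemma.

### 1.2. Main Results

Define a length scale and the number of observations per cell of that size by
$$r=\max\{\alpha^{-1/2},n^{-1/d}\},\qquad s=nr^d\ge1 .$$
Set
$$\beta=\min\Big\{\frac12,\frac3{d+4}\Big\},\qquad \kappa=\min\Big\{\frac14,\frac3{d+4},\frac q{2(q+d)}\Big\},\qquad \rho_q=n^{-1/4}+n^{-1/2+1/q}+r\,s^{-\kappa}.$$

Let $\widetilde\pi_T$ be the law generated by the estimator (5) and the Euler scheme (6). The procedure depends on $n$, $d$ and $\alpha$, but not on $q$ or $\Omega$. Throughout, $n\ge n_0(d,q)$, and $\widetilde{\mathcal O}$ hides a factor $C(\log n)^C$ with $C$ depending only on $d$ and $q$. The upper bounds are proved in Appendix C.3 and the lower bounds in Appendix E.

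**Theorem 1.4** (Convergence rate). *Under Assumptions 1.1 and 1.2, for every $\delta\in[1/n,1)$, with probability at least $1-\delta$,*
$$W_2(\widetilde\pi_T,\pi_1)=\widetilde{\mathcal O}\big(\rho_q+n^{-1/2}(n/\delta)^{1/q}\big).$$

**Corollary 1.5** (Eight moments). *Suppose that Assumption 1.2 holds and that Assumption 1.1 holds with $q=8$, as it does for targets on $[0,1]^d$. With probability at least $1-1/n$, we have $W_2(\widetilde\pi_T,\pi_1)=\widetilde{\mathcal O}(\rho_8)$, where*
$$\rho_8\asymp\begin{cases}n^{-1/4},&d\le4,\\ \min\big\{\alpha^{\frac{d-4}8}n^{-\frac14},\ n^{-\frac1d}\big\},&4<d<8,\\ \min\big\{\alpha^{\frac{d-2}{d+4}}n^{-\frac3{d+4}},\ n^{-\frac1d}\big\},&d\ge8.\end{cases}$$

On a bounded domain, a small $\alpha$ leaves no room for deep valleys between modes. The same estimator is then faster in low dimension.

**Theorem 1.6** (Small $\alpha$ on the cube). *Suppose that Assumption 1.2 holds with $\alpha<\infty$ and $\Omega\subseteq[0,1]^d$. With probability at least $1-1/n$,*
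$$W_2(\widetilde\pi_T,\pi_1)=\widetilde{\mathcal O}\big(r\,s^{-\beta}+e^{\alpha d/4}n^{-1/2}\big).$$
*For $d\ge3$ and $\alpha\le\frac{2(d-2)}{d(d+4)}\log n$, this is $\widetilde{\mathcal O}\big(\alpha^{\frac{d-2}{d+4}}n^{-\frac3{d+4}}\big)$.*

**Theorem 1.7** (Lower bounds). *There are constants $C$ and $\alpha_0$, depending only on $d$ and $q$, with the following property. Let $\alpha<\infty$. In each case below, for every estimator $\widehat\pi$ based on $n$ observations, some target satisfying Assumptions 1.1 and 1.2 has*
$$\mathbb P\big(W_2(\widehat\pi,\pi_1)\ge\underline\rho\,/(\log n)^C\big)\ge1/8 .$$

1. *$\Omega=\mathbb R^d$, $\alpha\ge\alpha_0$, and $\underline\rho=\rho_q$.*
2. *$\Omega=(0,1)^d$, either $d\ge8$ or $\alpha\ge C\log n$, and $\underline\rho=\rho_8$.*
3. *$\Omega=(0,1)^d$, $\alpha\ge1$, and $\underline\rho=r\,s^{-\beta}+n^{-1/2}$.*

The minimax rate on the cube is therefore determined, up to logarithms, for all $\alpha$ when $d\ge8$. For $3\le d\le7$ it is determined outside a window $c\log n<\alpha<C\log n$. For $d\le7$, no estimator satisfies a bound $\operatorname{poly}(\alpha,\log n)\,n^{-3/(d+4)}$ uniformly in $\alpha$.

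### 1.3. Related Work

| | Main assumptions | Rate in $n$ | Dependence on $\alpha$ |
|---|---|---|---|
| Zhou & Liu (2025) | Cube, Lipschitz score | $n^{-1/(3(d+5))}$ | $\exp(\mathcal O(\alpha^2))$ |
| Gao & Jiao (2026), at smoothness 2 | Cube, Hölder density bounded below, $d\ge3$ | $n^{-3/(d+4)}$ | Class constants held fixed |
| Anand et al. (2026) | Cube, $d\ge5$ | $n^{-1/d}$ | Smoothness not used |
| This paper | Any box, Lipschitz score, $q>2$ moments | $\rho_q$ | Polynomial, and sharp as in Theorem 1.7 |

*Table 1.* End-to-end $W_2$ bounds for FM, up to logarithms.

**Smooth Targets** Oko et al. (2023) obtained nearly minimax Wasserstein rates for diffusion models by using separate networks at different noise levels. Fukumizu et al. (2025) brought this device to FM. The closest work to ours is Gao & Jiao (2026), which treats all Hölder orders at least one and has a much smaller computational budget. Like them, we use one-sided stability (see also Stéphanovitch, 2026), local analyticity, and a comparison of the posterior with a truncated Gaussian. Our comparison is tilted by the local score, which removes the need for density bounds. For other losses, Wibisono et al. (2024) study the estimation of Lipschitz scores, and Yu & Yu (2026) study diffusion models with heavy-tailed targets.

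**The Empirical Velocity Field** Kunkel & Trabs (2025), Chakraborty et al. (2026) and Anand et al. (2026) compare the fitted field with the velocity of the empirical measure. We do so at early times. The first of these papers allows exponentially large networks, and the second uses a stochastic sampler. The third obtains polynomial resources after adding noise to the Euler steps, and leaves the unmodified sampler open. Proposition 5.1 treats the unmodified sampler for Lipschitz-constrained fields. We do not treat their gradient descent iterates. The passage from averaged to pointwise error in its proof also appears in He et al. (2026) and Anand et al. (2026).

**Minimax Wasserstein Estimation** It is known that gaps in the support cause an $n^{-1/4}$ obstruction, and that heavy tails cause another (Fournier & Guillin, 2015; Singh & Póczos, 2018; Niles-Weed & Berthet, 2022). Our lower bounds adapt these constructions to a constraint on the log-Hessian. For Gaussian-smoothed empirical measures, see Goldfeld et al. (2020) and Cosso et al. (2025). We need the sharp dependence on the smoothing level, which we derive from the dyadic inequality of Fournier and Guillin.

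## 2. Preliminaries

**Notations** Write $\Lambda=\log n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $d$ and $q$. A quantity is *polynomially bounded* if it is at most $n^{C(d)}$.

**Flow Matching** Let $X_0\sim\pi_0=\mathcal N(0,I)$ and $X_1\sim\pi_1$ be independent. Let $\pi_t$ be the law of $X_t=tX_1+(1-t)X_0$. The velocity $v^*(z,t)=\mathbb E[X_1-X_0\mid X_t=z]$ transports these marginals.

With $\sigma=(1-t)/t$, the rescaled state is $X_t/t=X_1+\sigma X_0$. Denote its law by $p_\sigma$, and put
$$f^*_\sigma(x)=\mathbb E[X_0\mid X_1+\sigma X_0=x].$$
Then $v^*(z,t)=(z-f^*_\sigma(z/t))/t$.

Given i.i.d. observations $x_{1,1},\dots,x_{1,n}$ from $\pi_1$, let $\mu$ be their empirical measure. Replacing $\pi_1$ by $\mu$ in the definitions of $\pi_t$, $v^*$ and $p_\sigma$ gives $\mu_t$, $w$ and $\widehat p_\sigma$. We use the same symbol for a law and its density.

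**Time Grid** Let $B\ge n^2$ be the fixed integer power of $n$ in Lemma D.2. Set
$$\Gamma=nB,\quad N=n^{4d+4}\Gamma^5,\quad \varepsilon^2=N^{-(d+5)},\quad T=1-n^{-2},\quad \sigma_*=r/\Lambda^2,\quad\lambda=\Lambda^7/n. \tag{1}$$
The grid is $t_k=k/N$ for $0\le k\le NT$, with $\sigma_k=(1-t_k)/t_k$. Let $k_*$ be the first index with $\sigma_k\le\sigma_*$, so that $\sigma_{k_*}\in[\sigma_*/2,\sigma_*]$. Steps $k<k_*$ are *early*, and steps $k_*\le k<NT$ are *late*.

Section 3 constructs approximating networks for both kinds of step. Section 4 bounds the statistical errors, and Section 5 propagates them through the sampler.

## 3. Approximation

**Neural Network Structure** Let $S$ be a sufficiently large fixed power of $n$, with exponent depending only on $d$. Let $\mathrm{NN}$ consist of the ReLU networks $\mathbb R^d\to\mathbb R^d$ of depth at most $\Lambda^3$ with at most $S$ nonzero parameters, each of magnitude at most $S$. The size $J(f)\ge1$ is the least positive integer bounding the number of nonzero parameters in such a representation of $f$.

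At early steps the velocity belongs to
$$\mathcal V=\{v\in\mathrm{NN}:\ \sup_z\|v(z)\|\le\Gamma,\ \operatorname{Lip}(v)\le\Gamma\}.$$
At a late step it has the form $v_f(z)=(z-f(z/t_k))/t_k$ with $f\in\mathcal F_k$. The class $\mathcal F_k$ consists of those $f\in\mathrm{NN}$ that satisfy, for all $x$ and $x'$,
$$\|f(x)\|_\infty\le\Lambda,\qquad\big\|(x-\sigma_kf(x))-(x'-\sigma_kf(x'))\big\|\le\Big(1+\frac{\sigma_k}{\sigma_*}\Big)\|x-x'\|+\frac{\sigma_k}n. \tag{2}$$
This condition limits expansion but permits the strong contraction needed at a boundary. Write
$$\mathcal R_k(f)=\|f-f^*_{\sigma_k}\|^2_{L^2(p_{\sigma_k})}.$$

**Lemma 3.1.** *If $\max_i\|x_{1,i}\|\le n^2$, then for every early $k$ some $v\in\mathcal V$ satisfies $\|v-w(\cdot,t_k)\|_{L^2(\mu_{t_k})}\le\varepsilon$.*

**Theorem 3.2.** *Suppose that Assumptions 1.1 and 1.2 hold with $\alpha\le n^{2/d}$. Put $\theta=\min\{\beta,\frac q{2(q+d)}\}$. For every late $k$,*
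$$\min_{f\in\mathcal F_k}\{\mathcal R_k(f)+\lambda J(f)\}=\widetilde{\mathcal O}\big((r/\sigma_k)^2s^{-2\theta}\big). \tag{3}$$
*If $\Omega\subseteq[0,1]^d$, the same holds with $\theta=\beta$.*

Both proofs are in Appendix A.

**Proof Sketch** Cover space by cubes of side $2r$ and choose the resolution on each cube according to its mass. Cubes of mass below $1/n$ receive no parameters. On the others we either interpolate the local score or use the analyticity of $f^*_\sigma$, whichever needs fewer parameters. Clipping and gluing these pieces preserves (2), because the Jacobian of the posterior mean is nearly diagonal.

## 4. Generalization

**Empirical Evaluation** Draw $x_{0,1},\dots,x_{0,m}$ independently from $\pi_0$. Here $m$ is a sufficiently large power of $n$, with exponent depending only on $d$. The empirical FM loss at time $t_k$ is
$$\widehat{\mathcal L}_k(v)=\frac1{nm}\sum_{i,j}\big\|x_{1,i}-x_{0,j}-v\big(t_kx_{1,i}+(1-t_k)x_{0,j}\big)\big\|^2. \tag{4}$$
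We take
$$\begin{aligned}&\widehat v_k\in\operatorname*{argmin}_{v\in\mathcal V}\widehat{\mathcal L}_k(v)&&\text{for early }k,\\&\widehat v_k=v_{\widehat f_k},\quad\widehat f_k\in\operatorname*{argmin}_{f\in\mathcal F_k}\{t_k^2\widehat{\mathcal L}_k(v_f)+\lambda J(f)\}&&\text{for late }k.\end{aligned} \tag{5}$$
Both classes contain zero, and minimizers exist by compactness. Our results hold for every choice of minimizers.

### 4.1. Error Decomposition

The statistical error has three parts. The early networks are compared with $w$, and the late networks with $f^*_\sigma$. At step $k_*$ we pay for replacing $\mu$ by $\pi_1$.

**Theorem 4.1.** *Under Assumption 1.1, with probability at least $1-3n^{-2}$, we have $\max_i\|x_{1,i}\|\le n^2$ and*
$$\begin{aligned}&\|\widehat v_k-w(\cdot,t_k)\|^2_{L^2(\mu_{t_k})}\le3\varepsilon^2&&\text{for all early }k,\\&\mathcal R_k(\widehat f_k)\le3\min_{f\in\mathcal F_k}\{\mathcal R_k(f)+\lambda J(f)\}&&\text{for all late }k.\end{aligned}$$

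**Proposition 4.2.** *Let $\sigma=\sigma_{k_*}$ and $\delta\in[1/n,1)$.*

1. *Under Assumption 1.1, with probability at least $1-\delta/2-n^{-2}$,*
$$W_2(\widehat p_\sigma,p_\sigma)=\widetilde{\mathcal O}\big(\rho_q+n^{-1/2}(n/\delta)^{1/q}\big).$$
2. *Under the hypotheses of Theorem 1.6, with probability at least $1-n^{-2}$,*
$$W_2(\widehat p_\sigma,p_\sigma)=\widetilde{\mathcal O}\big(e^{\alpha d/4}n^{-1/2}\big).$$

The proofs are in Appendix B.

## 5. Sampling

**Time Discretization** Starting from a fresh draw $\widetilde X_0\sim\pi_0$, set
$$\widetilde X_{k+1}=\widetilde X_k+N^{-1}\widehat v_k(\widetilde X_k),\qquad0\le k<NT. \tag{6}$$
Given the training data, let $\widetilde\pi_{t_k}$ be the law of $\widetilde X_k$. Let $\widetilde p$ be the law of $\widetilde X_{k_*}/t_{k_*}$.

**Proposition 5.1** (Early steps). *Let $\mu$ be supported in the ball of radius $n^2$. Suppose that $\widehat v_k\in\mathcal V$ and $\|\widehat v_k-w(\cdot,t_k)\|^2_{L^2(\mu_{t_k})}\le3\varepsilon^2$ for all early $k$. Then $W_2(\widetilde p,\widehat p_{\sigma_{k_*}})\lesssim1/n$.*

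A global Grönwall bound would contain the factor $e^\Gamma$. To avoid it, we use the fact that $\nabla w+I/(1-t)$ is positive semidefinite, so that its norm is at most its trace. Along a trajectory, the divergence of $w$ integrates to the logarithm of a density ratio. With high probability this ratio is polynomially bounded.

**Proposition 5.2** (Late steps). *Suppose that Assumptions 1.1 and 1.2 hold, and let $\Delta_k=\sigma_k-\sigma_{k+1}$. If $\alpha\le n^{2/d}$, then*
$$W_2(\widetilde\pi_T,\pi_1)\lesssim W_2(\widetilde p,p_{\sigma_{k_*}})+\sum_{k\text{ late}}\Delta_k\,\mathcal R_k(\widehat f_k)^{1/2}+\frac1n.$$
*If $\alpha>n^{2/d}$, the same holds with the sum replaced by $r$.*

The proofs are in Appendix C.

**Tradeoff on the Switching Time** Following the empirical flow down to a very small noise level reproduces the training sample and forfeits the benefit of smoothness. Imposing (2) at a large noise level prevents the flow from separating modes. At the level $\sigma_*$, which equals $r$ up to logarithms, the modes have already been separated and their shapes have not yet been fitted.

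## 6. Conclusion

Under a Lipschitz score and a moment bound, the error of FM is polynomial in $\alpha$. In the ranges of Theorem 1.7 it is minimax optimal, up to logarithms, in both $n$ and $\alpha$.

The result is statistical. It assumes exact minimization and a known bound $\alpha$. The powers of $n$ in $S$, $N$ and $m$ are far larger than those of Zhou & Liu (2025) or Gao & Jiao (2026). On the cube, we have not determined the minimax rate for $3\le d\le7$ with $\alpha\asymp\log n$, or for $d\le2$ with $\log\log n\ll\alpha<C\log n$.

## A. Approximation Error

We use two standard constructions. Their weights are polynomially bounded whenever the nodes, the values and the inverse mesh are.

- **(N1)** The piecewise linear interpolant on a regular simplicial grid with $P$ nodes is a ReLU network of size $\mathcal O(P)$ and constant depth (Yarotsky, 2018). For an $L$-Lipschitz function and mesh $h$, it is $CL$-Lipschitz on the interpolation cube and has error at most $CLh$.
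- **(N2)** For fixed $C$, a network of size and depth $\mathcal O(\Lambda)$ multiplies two numbers in $[-n^C,n^C]$ with error at most $n^{-C}$ (Yarotsky, 2017).

Clipping is represented exactly. So is a univariate piecewise linear function with $P$ knots, with size $\mathcal O(P)$.

### A.1. Proof of Lemma 3.1

Interpolate $w(\cdot,t_k)$ on $\mathcal K=[-2n^2,2n^2]^d$ with mesh of order $\varepsilon/\Gamma$, and compose with the projection onto $\mathcal K$. By Lemma D.2 and (N1), the result $v$ is bounded by $B$, is $CB$-Lipschitz, and has polynomially bounded size and weights. Hence $v\in\mathcal V$. Moreover,
$$\|v(z)-w(z,t_k)\|\le\varepsilon/2+B\operatorname{dist}(z,\mathcal K).$$
Under $\mu_{t_k}$, the mean of $\operatorname{dist}(z,\mathcal K)^2$ is at most $\mathbb E(\|X_0\|-n^2)_+^2$. This is smaller than any fixed power of $1/n$. ∎

### A.2. Proof of Theorem 3.2

Write $\sigma=\sigma_k$, $f^*=f^*_\sigma$ and $u=\sigma/r\le\Lambda^{-2}$. Note that $\sigma\ge n^{-2}$ and $\alpha=r^{-2}$. We use the maps $D$, $G$ and $M$ of Lemma D.1.

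Let $\operatorname{clip}$ be the projection onto $[-\Lambda/2,\Lambda/2]^d$, and put $f^\circ=\operatorname{clip}f^*$. Squared distance to a convex set is convex, so Jensen's inequality gives
$$\|f^\circ-f^*\|^2_{L^2(p_\sigma)}\le\mathbb E\|X_0-\operatorname{clip}X_0\|^2\le1/n. \tag{7}$$

Let $Q$ range over the cubes $x_Q+[-r,r]^d$ with $x_Q\in r\mathbb Z^d$. Let $\chi_Q$ be the tensor-product hat function supported on $Q$, so that $\sum_Q\chi_Q=1$. Put $p_Q=\int\chi_Q\,\mathrm dp_\sigma$. Call $Q$ *heavy* if $p_Q\ge1/n$. There are at most $n$ heavy cubes. For these, put
$$b_Q=\big\lceil(np_Q)^{1/(d'+4)}\big\rceil,\qquad d'=\max\{d,2\}.$$
Note that $\beta=3/(d'+4)$.

**Local approximants.** We define $D_Q$ on $Q$ in three cases.

(a) If $Q$ is not heavy, let $D_Q(x)=x$.

(b) If $Q$ is heavy and $b_Q>1/u$, let $D_Q=D$.

(c) If $Q$ is heavy and $b_Q\le1/u$, let $D_Q(x)=\widetilde M(x-\sigma^2\widetilde G(x))$. Here $\widetilde G$ interpolates $G$ on $Q$ with mesh $r/b_Q$. Each $\widetilde M_i$ is a piecewise linear interpolant of $M_i$, with error at most $\sigma b_Q^{-2}$ on the range of its argument.

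In case (c), $\mathcal O(b_Q^2)$ knots suffice for $\widetilde M_i$. Indeed, by Lemma D.1(4), $M_i-\Pi_i$ is bounded by $\sigma$ and is monotone on each of at most three intervals, on each of which $\Pi_i$ is affine. Subdivide these so that $M_i-\Pi_i$ varies by at most $\sigma b_Q^{-2}$ on every piece. The slopes of $\widetilde M_i$ lie in $[0,1]$.

We also have $\operatorname{Lip}(\widetilde G)\lesssim r^{-2}$ and $\|\widetilde G-G\|\lesssim1/(rb_Q)$. Lemma D.1(2) therefore gives, in case (c),
$$\sup_Q\|D_Q-D\|/\sigma\lesssim u^2+u/b_Q+b_Q^{-2}\lesssim b_Q^{-2}. \tag{8}$$

Now set
$$f_Q(x)=\operatorname{clip}\big((x-D_Q(x))/\sigma\big),\qquad\overline f=\sum_Q\chi_Qf_Q.$$

**The constraint.** In all three cases, for any $x,x'\in Q$ there is a diagonal matrix $A$ with entries in $[0,1]$ such that
$$\|D_Q(x)-D_Q(x')-A(x-x')\|\le Cu^2\|x-x'\|.$$
In case (b), integrate the Jacobian estimate of Lemma D.1(2) along the segment. In case (c), take the difference quotients of the $\widetilde M_i$.

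Clipping multiplies an increment by another diagonal matrix $A'$ with entries in $[0,1]$. The increment of $x-\sigma f_Q(x)$ is thus $(I-A'+A'A)(x-x')$, up to an error $Cu^2\|x-x'\|$. Hence this map is $(1+Cu^2)$-Lipschitz on $Q$.

Almost everywhere,
$$\nabla(x-\sigma\overline f)=\sum_Q\chi_Q\nabla(x-\sigma f_Q)-\sigma\sum_Qf_Q\otimes\nabla\chi_Q.$$
The norm of this matrix is at most $1+Cu^2+C\Lambda u\le1+\Lambda^2u=1+\sigma/\sigma_*$. Consequently, every network within $1/(2n)$ of $\overline f$ uniformly on $\mathbb R^d$ satisfies (2).

**Network implementation.** Under $p_\sigma$, both $x$ and $f^*(x)$ have second moment at most $2d$. Also, $f^*$ is $3/\sigma$-Lipschitz. By Markov's inequality, $x$, $f^*(x)$ and $D(x)$ are therefore polynomially bounded on heavy cubes.

In case (c), (N1) represents $D_Q$ exactly on $Q$ with size $\mathcal O(b_Q^{d'})$. The vector $G(x_Q)$ may be arbitrarily large, so we implement $\widetilde G-G(x_Q)$ and $\widetilde M(\cdot-\sigma^2G(x_Q))$. Their nodes and values are polynomially bounded, and the slopes of the latter lie in $[0,1]$.

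In case (b), cover $Q$ by $\mathcal O(u^{-d})$ tensor-product hats of mesh $c_0\sigma/2$, with $c_0$ as in Lemma D.1(3). For the center $x$ of each hat, the function $\zeta\mapsto f^*(x+c_0\sigma\zeta)-f^*(x)$ is holomorphic and bounded by $C$ on the unit polydisc. Its Taylor coefficients are bounded by Cauchy's estimate. Truncation at degree $\mathcal O(\Lambda)$ thus gives error $n^{-4}$ on $[-\frac12,\frac12]^d$.

Clip the argument of each polynomial to that cube, so that the polynomial is globally bounded. Evaluate the monomials and the products with the hats by (N2). This approximates $f^*$ on $Q$ within $n^{-3}$, with size $\widetilde{\mathcal O}(u^{-d})$ and depth $\mathcal O(\Lambda^2)$.

Finally, clip each local approximant of $(x-D_Q(x))/\sigma$, multiply it by $\chi_Q$ using (N2), and sum over heavy cubes. All factors are bounded on $\mathbb R^d$, so the multiplication errors are uniform. We obtain $f\in\mathcal F_k$ with
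$$\sup_x\|f(x)-\overline f(x)\|\le\frac1{2n},\qquad J(f)=\widetilde{\mathcal O}\Big(1+\sum_{Q\text{ heavy}}\min\{b_Q,1/u\}^{d'}\Big).$$

**Balancing error terms.** By convexity and (7),
$$\mathcal R_k(f)\lesssim\frac1n+\sum_Qp_Q\sup_Q\|f_Q-f^\circ\|^2.$$
The summand is $\mathcal O(\Lambda^2p_Q)$ in case (a) and zero in case (b). In case (c), by (8), it is $\mathcal O(p_Qb_Q^{-4})=\mathcal O(b_Q^{d'}/n)$. For heavy cubes,
$$\min\{b_Q,1/u\}^{d'}\le u^{-2}b_Q^{d'-2}\lesssim u^{-2}(np_Q)^{1-2\beta}.$$
It follows that
$$\mathcal R_k(f)+\lambda J(f)=\widetilde{\mathcal O}\Big(u^{-2}\Big[\frac1n+\sum_Qp_Q\min\{1,(np_Q)^{-2\beta}\}\Big]\Big).$$

For $0<\theta\le\beta$, each summand is at most $n^{-2\theta}p_Q^{1-2\theta}$. By concavity, $K$ cubes of total mass $P$ contribute at most $(K/n)^{2\theta}P^{1-2\theta}$.

Group the centers into dyadic shells of radius $R=1,2,4,\dots$, where the first group is the whole cube $[-1,1]^d$. Each group has $K\lesssim(R/r)^d$ and $P\lesssim R^{-q}$. For $\theta\le q/(2(q+d))$, it contributes at most
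$$Cs^{-2\theta}R^{2\theta(q+d)-q}\le Cs^{-2\theta}.$$
There are $\mathcal O(\Lambda)$ groups with $R\le n$, and the others have total mass $\mathcal O(n^{-2})$. Since $1/n\le s^{-2\theta}$, this proves (3).

If $\Omega\subseteq[0,1]^d$, all but $\mathcal O((\Lambda/r)^d)$ cubes together have mass at most $1/n$. The concavity bound then applies with $\theta=\beta$. ∎

## B. Generalization Error

### B.1. Proof of Theorem 4.1

**Monte Carlo error.** Let $\eta=W_2(m^{-1}\sum_j\delta_{x_{0,j}},\pi_0)$. By Theorem 1 of Fournier & Guillin (2015), $\mathbb E\eta^2\lesssim m^{-c(d)}$ for some $c(d)>0$. By Markov's inequality and the choice of $m$, with probability at least $1-2n^{-2}$,
$$\eta\le\varepsilon^2/(n\Gamma^2),\qquad\max_i\|x_{1,i}\|\le n^2. \tag{9}$$

Let $\overline{\mathcal L}_k$ be (4) with the average over $j$ replaced by an expectation. Suppose that a residual, as a function of $x_0$, has increments at most $a\|x_0-x_0'\|+a'$. By Minkowski's inequality along an optimal coupling, its root mean squares under the empirical and the Gaussian noise differ by at most $a\eta+a'$.

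**Early steps.** Here $a=1+\Gamma$, $a'=0$ and $\overline{\mathcal L}_k^{1/2}\le3\Gamma$. On (9), we therefore have $\sup_{\mathcal V}|\widehat{\mathcal L}_k-\overline{\mathcal L}_k|\le\varepsilon^2$. Since $w$ is the regression function under $\mu$,
$$\overline{\mathcal L}_k(v)-\overline{\mathcal L}_k(w(\cdot,t_k))=\|v-w(\cdot,t_k)\|^2_{L^2(\mu_{t_k})}.$$
Comparing $\widehat v_k$ with the network of Lemma 3.1 gives the bound $3\varepsilon^2$.

**Late steps.** With $\sigma=\sigma_k$, substitution gives
$$t_k^2\widehat{\mathcal L}_k(v_f)=\frac1{nm}\sum_{i,j}\|x_{0,j}-f(x_{1,i}+\sigma x_{0,j})\|^2.$$
By (2), this residual has $a=4$ and $a'=1/n$. Its root mean square is $\mathcal O(\Lambda)$. The Monte Carlo error is therefore $\mathcal O(\Lambda/n)$, uniformly over $\mathcal F_k$.

Let $f^\circ$ be as in (7), a bound which holds for every target. Define
$$\ell_f(y)=\mathbb E\|X_0-f(y+\sigma X_0)\|^2-\mathbb E\|X_0-f^\circ(y+\sigma X_0)\|^2.$$
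For $f$ and $f'$ with entries bounded by $\Lambda$, the Cauchy–Schwarz inequality gives
$$|\ell_f(y)-\ell_{f'}(y)|\le C\Lambda\big(\mathbb E\|(f-f')(y+\sigma X_0)\|^2\big)^{1/2}. \tag{10}$$
Together with (7), this implies
$$|\ell_f|\lesssim\Lambda^2,\qquad\mathbb E\,\ell_f(X_1)^2\lesssim\Lambda^2\big(\mathcal R_k(f)+1/n\big),\qquad|\mathbb E\,\ell_f(X_1)-\mathcal R_k(f)|\le1/n.$$
For fixed $f$ and $z\ge1$, Bernstein's inequality gives, with probability at least $1-2e^{-z}$,
$$\Big|\frac1n\sum_i\ell_f(x_{1,i})-\mathcal R_k(f)\Big|\le\frac12\mathcal R_k(f)+\frac{C\Lambda^2z}n. \tag{11}$$

Networks of depth $L$ with $J$ nonzero parameters bounded by $S$ have metric entropy $\mathcal O(JL\log(2LJSR/\epsilon))$ at accuracy $\epsilon$ in $L^\infty([-R,R]^d)$, for $R\ge1$. This standard bound is recorded in Zhou & Liu (2025, eq. (15)). Hence $\{f\in\mathcal F_k:J(f)=J\}$ contains an $n^{-2}$-net on $[-2n^2,2n^2]^d$ of log-cardinality $\mathcal O(J\Lambda^4)$.

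Take $z=CJ\Lambda^4$ and a union bound over the nets, $J$ and $k$. The failure probability is at most $n^{-2}$. Passing from $f$ to its nearest net point changes the terms in (11) by $\mathcal O(1/n)$. This follows from (9), (10), the Gaussian tail, and $\mathbb P(\|X_1\|>n^2)\le dn^{-4}$.

Since $C\Lambda^6/n\le\lambda/2$ for large $n$, there is a number $c_k$, independent of $f$, such that
$$\big|t_k^2\widehat{\mathcal L}_k(v_f)-c_k-\mathcal R_k(f)\big|\le\tfrac12\mathcal R_k(f)+\tfrac12\lambda J(f)\qquad\text{for all }f\in\mathcal F_k.$$
The objective in (5), minus $c_k$, thus lies between $\frac12$ and $\frac32$ times $\mathcal R_k(f)+\lambda J(f)$. The claim follows. ∎

### B.2. Proof of Proposition 4.2

**Part 1.** Let $\mathcal S_1=(-1,1]^d$, and let $\mathcal S_R=(-R,R]^d\setminus(-R/2,R/2]^d$ for $R=2,4,\dots$. For $a=R,R/2,R/4,\dots$, let $\mathcal P_{R,a}$ be the partition of $\mathcal S_R$ induced by the $(R/a)^d$ cubes of side $2a$ that tile $(-R,R]^d$. For a signed measure $\nu$, put
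$$\|\nu\|_\diamond=\sum_R\sum_{a\le R}a^2\sum_{F\in\mathcal P_{R,a}}|\nu(F)|.$$
Lemmas 5 and 6 of Fournier & Guillin (2015) give $W_2^2(\nu,\nu')\lesssim\|\nu-\nu'\|_\diamond$ for probability measures.

Write $\gamma_y=\mathcal N(y,\sigma^2I)$, so that $\|\gamma_y\|_\diamond\lesssim1+\|y\|^2$. Define
$$R_\delta=\sqrt d\,(2n/\delta)^{1/q},\qquad\xi_i=\gamma_{x_{1,i}}\mathbf 1\{\|x_{1,i}\|\le R_\delta\},\qquad U=\Big\|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_\diamond.$$
With probability at least $1-\delta/2$, no observation is truncated. Also, $\|p_\sigma-\mathbb E\xi_1\|_\diamond\lesssim R_\delta^{2-q}\lesssim R_\delta^2/n$. On that event,
$$W_2^2(\widehat p_\sigma,p_\sigma)\lesssim U+R_\delta^2/n. \tag{12}$$

The $i$th Doob martingale difference of $nU$ is at most $\|\xi_i\|_\diamond+\mathbb E\|\xi_i\|_\diamond$ in absolute value. We have $\|\xi_i\|_\diamond\lesssim R_\delta^2$ and $\mathbb E\|\xi_i\|_\diamond^2\lesssim1+R_\delta^{4-q}\lesssim1+R_\delta^4/n$. The martingale Bernstein inequality gives, with probability at least $1-n^{-2}$,
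$$U\le\mathbb EU+C\Lambda\big(n^{-1/2}+R_\delta^2/n\big). \tag{13}$$

It remains to bound $\mathbb EU$. For $F\in\mathcal P_{R,a}$ we have $\gamma_y(F)\le\min\{1,(a/\sigma)^d\}$. Hence
$$\operatorname{Var}\xi_1(F)\le\min\{1,(a/\sigma)^d\}\,p_\sigma(F).$$
By the Cauchy–Schwarz inequality and $p_\sigma(\mathcal S_R)\lesssim R^{-q}$, the $(R,a)$ term of $\mathbb EU$ is at most
$$Ca^2\min\Big\{R^{-q},\ \Big(\frac{R^{d-q}}{n\max\{a,\sigma\}^d}\Big)^{1/2}\Big\}.$$
Define
$$\Phi(R,a)=a^2R^{-q}\min\Big\{1,\Big(\frac{R^{q+d}}{na^d}\Big)^{1/2}\Big\},\qquad\Phi_*=\max\{\Phi(R,a):1\le R\le n^{1/q},\ r\le a\le R\}.$$
The terms with $R>n^{1/q}$ sum to $\mathcal O(n^{-1+2/q})$. For each remaining $R$, the terms with $a<r$ sum to $\mathcal O(\Lambda^d\Phi(R,r))$, because $r/\sigma\le2\Lambda^2$. There are $\mathcal O(\Lambda^2)$ other terms. Thus $\mathbb EU=\widetilde{\mathcal O}(\Phi_*+n^{-1+2/q})$.

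In the coordinates $(\log R,\log a)$, the function $\log\Phi$ is affine on either side of the line $na^d=R^{q+d}$. Its maximum is therefore attained at one of the points
$$(1,1),\quad(1,r),\quad(s^{1/(q+d)},r),\quad(n^{1/q},r),\quad(n^{1/q},n^{1/q}).$$
The values of $\Phi$ there are $n^{-1/2}$, $r^2s^{-1/2}$, $r^2s^{-q/(q+d)}$, $r^2/n$ and $n^{-1+2/q}$. Consequently,
$$\rho_q^2\asymp\Phi_*+r^2s^{-2\beta}. \tag{14}$$
Combining (12)–(14) proves Part 1.

**Part 2.** The potential $V$ differs from its affine approximation at the center of $\Omega$ by at most $\alpha d/8$. An affine potential on $\Omega$ defines a product of log-concave laws on intervals of length at most one. Each factor has Poincaré constant at most 12 times its variance (Bobkov, 1999). By tensorization and bounded perturbation (Bakry et al., 2014), $\pi_1$ has Poincaré constant $C_P\lesssim e^{\alpha d/4}$. The constant of $p_\sigma$ is at most $C_P+\sigma^2$.

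Liu (2020) proves that $W_2^2(\nu',\nu)\le2C_P(\nu)\,\chi^2(\nu'\|\nu)$. Here
$$\mathbb E\,\chi^2(\widehat p_\sigma\|p_\sigma)\le\frac1n\int\frac{\mathbb E\,\gamma_{X_1}(x)^2}{p_\sigma(x)}\,\mathrm dx\le\frac1n\int\sup_{y\in[0,1]^d}\gamma_y(x)\,\mathrm dx\lesssim\frac1{n\sigma^d}.$$
We have $\sigma^{-d}=\widetilde{\mathcal O}(\alpha^{d/2})$ and $\alpha^{d/2}\le e^{\alpha d/4}$. This gives the claimed bound in expectation.

The distance $W_2(\widehat p_\sigma,p_\sigma)$ is an $n^{-1/2}$-Lipschitz function of the sample in $\mathbb R^{nd}$. By exponential concentration under the Poincaré inequality for $\pi_1^{\otimes n}$, it exceeds its mean by more than $C\Lambda\sqrt{C_P/n}$ with probability at most $n^{-2}$. ∎

## C. Discretization Analysis

### C.1. Proof of Proposition 5.1

Write $h=1/N$, $t_*=t_{k_*}$ and $\tau=(n\Gamma)^{-2}$. Let $Z_t$ solve $\dot Z_t=w(Z_t,t)$ with $Z_0=\widetilde X_0$. By Lemma D.2, $w$ is smooth and globally Lipschitz in space, so $Z_t\sim\mu_t$.

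By (18), the derivative of $Z_t/(1-t)$ has norm at most $n^2/(1-t)^2$. Therefore
$$\|Z_t-(1-t)Z_0\|\le tn^2. \tag{15}$$
In particular, if $\|Z_0\|\le n^2$, the trajectory stays in the ball of radius $n^2$. This condition fails with probability at most $\tau$.

**Expansion along a trajectory.** By (18), $\nabla w+I/(1-t)\succeq0$. Bounding its norm by its trace gives
$$\|\nabla w\|\le\operatorname{div}w+\frac{d+1}{1-t}.$$
The continuity equation gives $\frac{\mathrm d}{\mathrm dt}\log\mu_t(Z_t)=-\operatorname{div}w(Z_t,t)$. Since $\mu_0\le1$ and $1-t_*\ge n^{-2}$,
$$\exp\int_0^{t_*}\|\nabla w(Z_t,t)\|\,\mathrm dt\le\frac{n^{2d+2}}{\mu_{t_*}(Z_{t_*})}.$$
The set $\{z:\|z\|\le n^2,\ \mu_{t_*}(z)<\tau n^{-2d}\}$ has $\mu_{t_*}$-mass at most $2^d\tau$. Outside an event of probability $C\tau$, we thus have $\|Z_0\|\le n^2$ and
$$\exp\int_0^{t_*}\|\nabla w(Z_t,t)\|\,\mathrm dt\le H:=n^{4d+4}\Gamma^2. \tag{16}$$

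**Regression error near a trajectory.** The function $g_k=\widehat v_k-w(\cdot,t_k)$ is $2\Gamma$-Lipschitz. Let $A_k(z)$ be the Lebesgue average of $\|g_k\|^2$ over the ball of radius $2/\Gamma$ about $z$.

Suppose that $\|g_k(z')\|>h$ for some $z'$ with $\|z'-z\|\le1/\Gamma$. Then $\|g_k\|\ge h/2$ on the ball of radius $h/(4\Gamma)$ about $z'$, and so $A_k(z)\ge ch^{d+2}$.

For $\|z\|\le n^2$ and $\|z'-z\|\le2/\Gamma$, Lemma D.2 gives $\mu_{t_k}(z)\le e^{2B/\Gamma}\mu_{t_k}(z')$. By Fubini's theorem,
$$\mathbb E\big[A_k(Z_{t_k})\mathbf 1\{\|Z_{t_k}\|\le n^2\}\big]\lesssim\|g_k\|^2_{L^2(\mu_{t_k})}\lesssim\varepsilon^2.$$
Apply Markov's inequality and a union bound over $k$. Outside a further event of probability $C\varepsilon^2N^{d+3}\le C\tau$,
$$\sup_{\|z-Z_{t_k}\|\le1/\Gamma}\|g_k(z)\|\le h\qquad\text{for all early }k. \tag{17}$$

**Induction.** Assume that $\|Z_0\|\le n^2$ and that (16) and (17) hold. Put $\omega_k=\|\widetilde X_k-Z_{t_k}\|$, so that $\omega_0=0$. By Lemma D.2, $\|\ddot Z_t\|\le2B^2$. If $\omega_k\le1/\Gamma$, then Taylor's formula and (17) give
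$$\omega_{k+1}\le\big(1+h\|\nabla w(Z_{t_k},t_k)\|+h\big)\omega_k+2B^2h^2.$$
The function $t\mapsto\|\nabla w(Z_t,t)\|$ is $2B^2$-Lipschitz. Its Riemann sum is therefore at most $\log H+1$. If $\omega_j\le1/\Gamma$ for all $j\le k$, it follows that
$$\omega_{k+1}\le2e^2HB^2h=\frac{2e^2}{n^2\Gamma}\le\frac1\Gamma.$$
By induction, $\omega_{k_*}\le1/\Gamma$.

On the exceptional event, (15) and $\|\widehat v_k\|\le\Gamma$ give $\omega_{k_*}\le\Gamma+n^2+\|Z_0\|$. Hence
$$\mathbb E\omega_{k_*}^2\lesssim\Gamma^{-2}+\Gamma^2\tau+\mathbb E\big[\|Z_0\|^2\mathbf 1\{\|Z_0\|>n^2\}\big]\lesssim n^{-2}.$$
Dividing both states by $t_*\ge1/2$ completes the proof. ∎

### C.2. Proof of Proposition 5.2

In the variable $\widetilde Y_k=\widetilde X_k/t_k$, a late step of (6) is exactly
$$\widetilde Y_{k+1}=\Psi_k(\widetilde Y_k),\qquad\Psi_k(x)=x-\Delta_k\widehat f_k(x).$$
We have $W_2(\pi_T,\pi_1)\le(1-T)\|X_1-X_0\|_{L^2}\lesssim n^{-2}$. It therefore suffices to compare the law of $\widetilde Y_{NT}$ with $p_{\sigma_{NT}}$.

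Suppose first that $\alpha>n^{2/d}$. The late steps move $\widetilde Y$ by at most $\sqrt d\,\Lambda\sigma_*\le r$ in total. Also, $W_2(p_{\sigma_{k_*}},p_{\sigma_{NT}})\le\sqrt d\,\sigma_*\le r$. This proves the second assertion.

Now let $\alpha\le n^{2/d}$. The map $\Psi_k$ is a convex combination of $x$ and $x-\sigma_k\widehat f_k(x)$, with weight $\Delta_k/\sigma_k$ on the latter. By (2),
$$\|\Psi_k(x)-\Psi_k(x')\|\le(1+\Delta_k/\sigma_*)\|x-x'\|+\Delta_k/n.$$

Couple $Y_{\sigma_{k_*}}\sim p_{\sigma_{k_*}}$ optimally with $\widetilde Y_{k_*}$, and solve $\mathrm dY_\sigma/\mathrm d\sigma=f^*_\sigma(Y_\sigma)$ toward smaller $\sigma$. By Lemma D.1, this field is globally Lipschitz for $\sigma\in[n^{-2},\sigma_*]$. Since $\partial_\sigma p_\sigma=-\operatorname{div}(p_\sigma f^*_\sigma)$, we have $Y_\sigma\sim p_\sigma$.

By Lemma D.3, the local Euler error of this ODE is at most $Cn^2\Delta_k^2$ in $L^2$. Thus $a_k=\|\widetilde Y_k-Y_{\sigma_k}\|_{L^2}$ satisfies
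$$a_{k+1}\le(1+\Delta_k/\sigma_*)a_k+\Delta_k\mathcal R_k(\widehat f_k)^{1/2}+\Delta_k/n+Cn^2\Delta_k^2.$$
Since $\sum_k\Delta_k\le\sigma_*$, the product of the growth factors is at most $e$. Since $\Delta_k\le4/N$, the last two terms sum to $\mathcal O(1/n)$. ∎

### C.3. Proof of Main Results

Work on the event of Theorem 4.1. If $\alpha\le n^{2/d}$, Theorem 3.2 gives
$$\sum_{k\text{ late}}\Delta_k\mathcal R_k(\widehat f_k)^{1/2}=\widetilde{\mathcal O}\Big(rs^{-\theta}\sum_{k\text{ late}}\frac{\Delta_k}{\sigma_k}\Big)=\widetilde{\mathcal O}(rs^{-\theta}),$$
because $\sum_k\Delta_k/\sigma_k\le\log(\sigma_*/\sigma_{NT})\le2\Lambda$. If $\alpha>n^{2/d}$, then $s=1$ and $r=rs^{-\theta}$. In both cases, Propositions 5.1 and 5.2 yield
$$W_2(\widetilde\pi_T,\pi_1)\lesssim W_2(\widehat p_{\sigma_{k_*}},p_{\sigma_{k_*}})+\widetilde{\mathcal O}(rs^{-\theta})+1/n.$$

Since $\theta\ge\kappa$, Proposition 4.2(1) proves Theorem 1.4. The failure probability is at most $\delta/2+4n^{-2}\le\delta$. Proposition 4.2(2), with $\theta=\beta$, proves Theorem 1.6.

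For Corollary 1.5, take $q=8$ and $\delta=1/n$. Then $n^{-1/2}(n/\delta)^{1/q}=n^{-1/4}$. Since $\frac4{d+8}\ge\min\{\frac14,\frac3{d+4}\}$ for every $d$, we have $\kappa=\min\{\frac14,\frac3{d+4}\}$. Substituting $r$ into $rs^{-\kappa}=r^{1-d\kappa}n^{-\kappa}$ gives the three cases. ∎

## D. Properties of the Velocity Fields

Let $\nu$ have a $K$-strongly convex potential on an open convex set. The Brascamp–Lieb, log-Sobolev and transport inequalities (Bobkov & Ledoux, 2000) give
$$\operatorname{Cov}(\nu)\preceq I/K,\qquad\mathbb E_\nu e^{\zeta\cdot(Y-\mathbb E_\nu Y)}\le e^{\|\zeta\|^2/(2K)},\qquad W_2(\nu',\nu)\le\frac1K\Big\|\nabla\log\frac{\mathrm d\nu'}{\mathrm d\nu}\Big\|_{L^2(\nu')}.$$

**Lemma D.1.** *Let Assumption 1.2 hold with $\alpha=r^{-2}$, and let $u=\sigma/r\le1/2$. Put $D(x)=x-\sigma f^*_\sigma(x)$ and $G=\nabla V\circ D$. Let $M(z)=(M_i(z_i))_{i\le d}$ be the mean of $\mathcal N(z,\sigma^2I)$ conditioned on $\Omega$. Let $\Pi_i$ be the projection onto the closure of the $i$th side of $\Omega$.*

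1. *$D$ is $2$-Lipschitz, $G$ is $2r^{-2}$-Lipschitz, and $0\le M_i'\le1$.*
2. *With $z=x-\sigma^2G(x)$, we have $\|D(x)-M(z)\|\le C\sigma u^2$ and $\|\nabla D(x)-\nabla M(z)\|\le Cu^2$.*
3. *There is $c_0=c_0(d)>0$ such that, for every $x$, the map $\zeta\mapsto f^*_\sigma(x+\sigma\zeta)-f^*_\sigma(x)$ extends holomorphically to $\{\zeta\in\mathbb C^d:\|\zeta\|_\infty\le c_0\}$, where it is bounded by $C$.*
4. *$|M_i-\Pi_i|\le\sigma$, and $M_i-\Pi_i$ is monotone on each interval on which $\Pi_i$ is affine.*

*Proof.* (1) The point $D(x)\in\Omega$ is the mean of the posterior
$$\nu_x(\mathrm dy)\propto e^{-V(y)-\|x-y\|^2/(2\sigma^2)}\mathbf 1_\Omega(y)\,\mathrm dy.$$
Its potential is $1/(2\sigma^2)$-strongly convex. Differentiation gives $\nabla D(x)=\operatorname{Cov}(\nu_x)/\sigma^2$, which lies between $0$ and $2I$. The conditioned Gaussian $\nu^0_z$ is a product measure, and $\nabla M(z)=\operatorname{Cov}(\nu^0_z)/\sigma^2\preceq I$.

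(2) For the stated $z$, we have $\nabla\log(\mathrm d\nu_x/\mathrm d\nu^0_z)(y)=\nabla V(D(x))-\nabla V(y)$. Its norm is at most $\|y-D(x)\|/r^2$. Therefore
$$W_2(\nu_x,\nu^0_z)\le\sqrt{2d}\,\sigma u^2.$$
This bounds the difference of the means. Both laws have total variance $\mathcal O(\sigma^2)$. By the Cauchy–Schwarz inequality along an optimal coupling, their covariances differ by $\mathcal O(\sigma^2u^2)$.

(3) Let $Y\sim\nu_x$ and $W=(Y-D(x))/\sigma$. Then
$$f^*_\sigma(x+\sigma\zeta)-f^*_\sigma(x)=\zeta-\frac{\mathbb E[We^{\zeta\cdot W}]}{\mathbb E[e^{\zeta\cdot W}]}.$$
The vector $W$ is sub-Gaussian with variance proxy 2. For small $c_0$ and complex $\zeta$ with $\|\zeta\|_\infty\le c_0$, the denominator is within $1/2$ of one and the numerator is bounded.

(4) Let $Y_i$ follow the $i$th marginal of $\nu^0_z$, and put $a=\Pi_i(z_i)$. Integration by parts gives $\mathbb E[(Y_i-a)(Y_i-z_i)]\le\sigma^2$, because the boundary terms are nonpositive. Since $(Y_i-a)(a-z_i)\ge0$, we obtain $\mathbb E(Y_i-a)^2\le\sigma^2$. Monotonicity follows from $0\le M_i'\le1$ and $\Pi_i'\in\{0,1\}$. ∎

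**Lemma D.2.** *Let $\mu$ be supported in the ball of radius $n^2$, and let $0\le t\le T$. Write $\mathbb E_{z,t}$ and $\operatorname{Cov}_{z,t}$ for the moments of $Y\sim\mu$ given $tY+(1-t)X_0=z$. Then*
$$w(z,t)=\frac{\mathbb E_{z,t}Y-z}{1-t},\qquad\nabla w(z,t)=\frac{t\operatorname{Cov}_{z,t}Y}{(1-t)^3}-\frac I{1-t}. \tag{18}$$
*There is an integer power $B\ge n^2$ of $n$, with exponent depending only on $d$, that bounds $\|\nabla w\|$ and $\|\nabla^2w\|$ everywhere. It also bounds $\|w\|$, $\|\partial_tw\|$, $\|\partial_t\nabla w\|$ and $\|\nabla\log\mu_t\|$ on $[-2n^2,2n^2]^d$.*

*Proof.* The posterior has density proportional to
$$\exp\Big(\frac{t\,z\cdot y}{(1-t)^2}-\frac{t^2\|y\|^2}{2(1-t)^2}\Big)$$
with respect to $\mu$. This gives the standard identities (18), as in Lemma D.5 of Zhou & Liu (2025). It also gives $\nabla\log\mu_t(z)=(t\,\mathbb E_{z,t}Y-z)/(1-t)^2$.

By differentiation, each listed quantity is a fixed polynomial in $t$, $(1-t)^{-1}$, $z$ and posterior moments of $Y$ of order at most four. The variable $z$ does not appear explicitly in $\nabla w$ or $\nabla^2w$. The bounds follow from $\|Y\|\le n^2$ and $(1-t)^{-1}\le n^2$. ∎

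**Lemma D.3.** *If $\mathrm dY_\sigma/\mathrm d\sigma=f^*_\sigma(Y_\sigma)$ and $Y_\sigma\sim p_\sigma$, then $\|\mathrm d^2Y_\sigma/\mathrm d\sigma^2\|_{L^2}\le C/\sigma$.*

*Proof.* Put $f=f^*_\sigma(Y_\sigma)$ and $\xi(y)=(Y_\sigma-y)/\sigma$. Then $f$ is the mean of $\xi$ under the posterior, which is proportional to $e^{-\|\xi\|^2/2}\pi_1(\mathrm dy)$. Along the trajectory, $\mathrm d\xi/\mathrm d\sigma=(f-\xi)/\sigma$, and this has posterior mean zero. Differentiating the weights gives
$$\frac{\mathrm df}{\mathrm d\sigma}=\frac1\sigma\,\mathbb E_{\mathrm{post}}\big[(\xi-f)\,\langle\xi,\xi-f\rangle\big].$$
Its norm is at most $C\sigma^{-1}\mathbb E_{\mathrm{post}}\|\xi\|^3$. After averaging over $Y_\sigma\sim p_\sigma$, the vector $\xi$ is standard Gaussian. Jensen's inequality completes the proof. ∎

## E. Lower Bounds

We prove Theorem 1.7. The classes increase with $\alpha$, and the rates are constant for $\alpha\ge n^{2/d}$. We may therefore assume that $\alpha=r^{-2}\le n^{2/d}$.

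**Reduction to testing.** Consider laws $\pi_\tau$ indexed by $\tau\in\{\pm1\}^K$, with two properties.

- If $\tau$ and $\tau'$ differ in one coordinate, the $n$-fold products are within $1/2$ in total variation.
- If they differ in at least $K/8$ coordinates, then $W_2(\pi_\tau,\pi_{\tau'})\ge2\epsilon$.

Let $\widehat\tau$ index the member of the family nearest to $\widehat\pi$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), its expected Hamming error is at least $K/4$ for some $\tau$. The Hamming error is then at least $K/8$ with probability at least $1/8$. On that event, $W_2(\widehat\pi,\pi_\tau)\ge\epsilon$.

We call $\epsilon$ the separation. By Pinsker's inequality, the first property holds with bound $1/4$ if neighbors have $\chi^2$-divergence at most $1/(8n)$.

### E.1. Smooth perturbations

On the cube, let $g_0=1$. On $\mathbb R^d$, let $g_0$ be a fixed centered Gaussian density with $q$th moment at most $d^{q/2}/2$. In the latter case, take $\alpha_0\ge2\|\nabla^2\log g_0\|$.

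Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. Partition $[0,1]^d$ into $K=h^{-d}$ cubes with lower corners $x_j$. Put $\psi_j=\psi((\cdot-x_j)/h)$ and
$$g_\tau=g_0+A\sum_j\tau_j\psi_j,\qquad A=c\min\{1,\ \alpha h^2,\ (nh^d)^{-1/2}\}.$$
For small $c$, we have $\frac12\le g_\tau/g_0\le2$ and $\|\nabla^2\log(g_\tau/g_0)\|\le CA/h^2\le\alpha/2$. Both assumptions therefore hold. Neighbors have $\chi^2$-divergence at most $CA^2h^d\le1/(8n)$.

The function $h\sum_j(\tau_j-\tau_j')\psi_j$ is $C$-Lipschitz. Integrating it against $g_\tau-g_{\tau'}$ shows that
$$W_2(g_\tau,g_{\tau'})\ge W_1(g_\tau,g_{\tau'})\gtrsim Ah^{d+1}\,\#\{j:\tau_j\ne\tau_j'\}.$$
The separation is thus of order $Ah$.

The choice $h\asymp rs^{-1/(d+4)}$ gives $rs^{-3/(d+4)}$, and $h=1$ gives $n^{-1/2}$. For $d=1$ we have $rs^{-\beta}\le n^{-1/2}$. On both domains we obtain the lower bound $rs^{-\beta}+n^{-1/2}$. This proves Case 3, and Case 2 for $d\ge8$.

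### E.2. Separated modes

Let $\varphi(x)\propto\exp(-\sqrt{1+\|x\|^2/r^2})$. Then $\|\nabla\log\varphi\|\le1/r$ and $-\alpha I\preceq\nabla^2\log\varphi\preceq0$. The log-Hessian of a mixture of translates of $\varphi$ is the posterior mean of $\nabla^2\log\varphi$ plus the posterior covariance of $\nabla\log\varphi$. It therefore lies between $-\alpha I$ and $\alpha I$, whatever the centers are.

Take $2K+1$ points $x_0,x_1^\pm,\dots,x_K^\pm$ at mutual distances at least $b\ge C_1r\Lambda$. Here $C_1$ is so large that $\varphi$ has mass at most $n^{-3}$ outside the ball of radius $b/4$. For $0<P\le1/2$, put $\vartheta=\frac18\min\{1,\sqrt{K/(nP)}\}$ and
$$\pi_\tau=\varphi*\Big[(1-P)\delta_{x_0}+\frac P{2K}\sum_j\big((1+\vartheta\tau_j)\delta_{x_j^+}+(1-\vartheta\tau_j)\delta_{x_j^-}\big)\Big].$$
By data processing, neighbors have $\chi^2$-divergence at most $5P\vartheta^2/K\le1/(8n)$.

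Suppose that $P\vartheta\ge n^{-2}$ and that $\tau$ and $\tau'$ differ in at least $K/8$ coordinates. Consider the centers that have larger weight under $\tau$ than under $\tau'$. Let $U$ and $U'$ be the unions of the open balls of radii $b/4$ and $3b/4$ about these centers. Then
$$\pi_\tau(U)-\pi_{\tau'}(U')\ge P\vartheta/8-2n^{-3}.$$
Every coupling moves at least this much mass by at least $b/2$. The separation therefore satisfies
$$\epsilon^2\gtrsim b^2P\min\big\{1,\sqrt{K/(nP)}\big\}. \tag{19}$$

**Case 1.** Fix $1\le R\le n^{1/q}$ and $r\le a\le R$. Take $x_0=0$, $b=C_1\Lambda a$, and $K\asymp(R/a)^d$ pairs of grid points within distance $C\Lambda R$ of the origin. Set $P=c(\Lambda R)^{-q}$.

For small $c$, the mixing law has $L^q$ norm at most $1/2$. For large $\alpha_0$, so does $\varphi$. Thus Assumption 1.1 holds. Also, $P\vartheta\gtrsim\Lambda^{-q}/n$, so $P\vartheta\ge n^{-2}$.

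By (19), $\epsilon^2\gtrsim\Lambda^{-q}\Phi(R,a)$. Maximizing over $(R,a)$, and using Section E.1 and (14), proves Case 1.

**Case 2 for $d\le7$.** Here $\rho_8^2\asymp n^{-1/2}+r^2s^{-1/2}$. We treat the two terms separately.

Suppose that $b=C_1r\Lambda\le1/10$. Take $P=1/2$ and $K\asymp b^{-d}$, with all the balls of radius $b/4$ inside the cube. Condition each $\pi_\tau$ on the cube. This preserves the log-Hessian and changes the law by at most $n^{-3}$ in total variation. Both testing properties persist, and (19) gives $\epsilon^2\gtrsim\Lambda^{-d/2}r^2s^{-1/2}$.

If instead $C_1r\Lambda>1/10$, then $r^2s^{-1/2}\lesssim\Lambda^{d/2}n^{-1/2}$. It remains to obtain $\epsilon^2\gtrsim n^{-1/2}$ whenever $\alpha\ge C\Lambda$.

Let $y$ denote the first coordinate. On the cube, define
$$g_0\propto\exp\Big(-\frac{\alpha\cos(4\pi y)}{32\pi^2}\Big),\qquad g_\pm=g_0\,\big(1\pm\vartheta\cos(\pi y)\big),\qquad\vartheta=\frac1{8\sqrt n}.$$
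By symmetry about $y=1/2$, both $g_\pm$ are probability densities. They satisfy Assumption 1.2 for large $n$, and their $\chi^2$-divergence is at most $5\vartheta^2\le1/(8n)$.

On the strip $|y-1/2|\le1/8$ we have $\cos(4\pi y)\ge0$, while $\cos(4\pi y)\le-1/2$ on a third of the cube. Under either law, the strip thus has mass at most $Ce^{-\alpha/(64\pi^2)}\le1/n$.

The masses of $\{y<1/2\}$ under $g_+$ and $g_-$ differ by at least $c\vartheta$. Every coupling must therefore move mass at least $c\vartheta-2/n$ across the strip. This gives $W_2^2(g_+,g_-)\gtrsim n^{-1/2}$. The reduction with $K=1$ completes the proof. ∎
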